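\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\V{\mathcal{V}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\def\List{\mathcal{L}}
\def\E{\mathbb{E}}

\title{Clustering using List Decoding:\\ Beyond the $1/k$ Noise Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case exact recovery of $k$ clusters becomes impossible once a node may disagree with about a $1/k$ fraction of each cluster. We ask how many clusterings can fit the data when this fraction is $t/k$. For integer $t$ and large $k$ the answer is exactly $2^t$, with no restriction on the number of nodes or the cluster sizes. For every $k$ and every noise level bounded away from $1/2$, all of these clusterings can be found in time $2^{\tilde O(t)}\mathrm{poly}(n)$. Exponential dependence on $t$ is necessary under the Exponential Time Hypothesis.
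\end{abstract}

\section{Introduction}

In correlation clustering \cite{BBC} one observes a symmetric affinity matrix $A$ on a set $\V$ of $n$ nodes, with $0\le A_{uv}\le1$ and $A_{uu}=1$. One looks for a partition $\C$ of $\V$ whose ideal affinities, one inside clusters and zero across them, are close to $A$. In their study of the max-norm relaxation, Jalali and Srebro \cite{JS} measure the noise by the worst disagreement ratio between a node and a cluster,
\[
D_{\max}(A,\C)=\max_{u\in\V,\;C\in\C}\;\left|\frac{1}{|C|}\sum_{v\in C}A_{uv}-\mathbf 1[u\in C]\right|.
\]
For $k$ clusters, their recovery guarantee asks for $D_{\max}<1/(k+1)$ and a balance condition on the cluster sizes. They also show that even the exact minimizer of the total disagreement can miss the true clustering at noise of order $1/k$, and they present this order as the information theoretic limit of the problem.

This leaves open how much information is lost beyond the limit. Suppose that the noise is $10/k$. There are exponentially many partitions of $\V$, and the affinities no longer single out one of them. \emph{How many remain, and can they be found?} In the language of codes, $1/k$ is a unique decoding radius, and we are asking about list decoding.

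It turns out that very little is lost: \emph{each additional $1/k$ of noise costs one bit}. For integer $t$ and large $k$, at most $2^t$ clusterings with at most $k$ clusters have $D_{\max}\le t/k$, and this number is attained (Section~\ref{sec:size}). The clusters may have arbitrary sizes and the affinities may be fractional. The proof rests on an entropy inequality for random partitions.

We then give an algorithm that outputs the whole list in time $2^{O(t\log^4t)}\mathrm{poly}(n)$, without assuming that $k$ is large (Section~\ref{sec:algo}). The true clustering appears in the output exactly. Finally, under the Exponential Time Hypothesis (ETH), time $2^{\Omega(t)}$ is needed to find even one member of the list (Section~\ref{sec:hard}). Polynomial time decoding therefore extends to $D_{\max}\approx(\log n)/k$, up to powers of $\log\log n$, and no further.

\subsection{Relationship to Overlapping Communities}

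For binary $A$, a single cluster with disagreement ratios at most $\gamma$ is a $(1-\gamma,\gamma)$-cluster in the sense of Mishra et al.\ \cite{MSST}. Arora et al.\ \cite{AGSS} and Balcan et al.\ \cite{BBBCT} enumerate such sets by sampling a few members and letting them vote. We use their technique as a subroutine. In general there can be $n^{\Omega(\log n)}$ communities of this kind \cite{BBBCT}, and detecting one takes quasi-polynomial time under ETH \cite{Rub}.

Our question differs in two ways. First, we count partitions into communities. One can guess the largest cluster, remove it and repeat, but the resulting bounds are at least exponential in $k$, even at noise $2/k$. We know of no better earlier bound for clusters of arbitrary sizes, whereas the true list size at that noise is four when $k$ is large. Second, we put no lower bound on the size of a cluster, so the number of communities is not controlled by $k$. Our algorithm has to avoid generating most of them.

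\subsection{Other Approaches}

The parameter $D_{\max}$ is a variant of one used by Jalali et al.\ \cite{JCSX} for the trace-norm relaxation. Later work on clusters of unequal sizes, such as \cite{ACX,ZC}, assumes random noise. Returning a list of clusterings was proposed by Balcan, Blum and Vempala \cite{BBV}. They work under weaker assumptions on the affinities, and obtain lists of size exponential in $k$ that contain an approximation of the target.

The closest counting result we know is due to Nagy \cite{Nagy}. An $N$-vertex graph has $O_h(2^{N/(h+1)})$ independent sets in which every other vertex has at least $h\ge2$ neighbors. Our clusterings are such sets in the intersection graph of the communities, with $h$ of order $1/\gamma$, but here $N$ is not bounded in terms of $k$ and $\gamma$. The idea that a few members of an independent set exclude most other vertices goes back to Kleitman and Winston \cite{KW}, and our algorithm uses it. Our entropy inequality is in the tradition of Radhakrishnan's proof of Br\`egman's theorem \cite{Rad}, but it is stated in terms of overlaps instead of degrees.

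\section{Problem Setup}\label{sec:setup}

Write $A(u,S)=\sum_{v\in S}A_{uv}$. A non-empty set $C\subseteq\V$ is {\bf $\gamma$-good}, or simply {\bf good}, if
\[
A(u,C)\ge(1-\gamma)|C|\quad\text{for }u\in C,\qquad A(u,C)\le\gamma|C|\quad\text{for }u\notin C.
\]
Thus $D_{\max}(A,\C)\le\gamma$ exactly when every cluster of $\C$ is good. We study the list
\[
\List(A,k,\gamma)=\{\C:\ |\C|\le k,\ D_{\max}(A,\C)\le\gamma\}
\]
and its worst-case size $L(k,\gamma)=\sup_{n,A}|\List(A,k,\gamma)|$. Clusterings are unlabeled partitions. Throughout, $t=\gamma k$ and $\log$ has base two.

The list is everything that $A$ and the noise bound tell us about the true clustering. Only $\gamma<1/2$ is of interest, since every set is $\frac12$-good when all off-diagonal affinities equal $1/2$.

Distinct good sets are nearly disjoint, even when measured against the \emph{smaller} of the two. This is what allows us to handle arbitrary cluster sizes. All proofs are in the appendices.

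\begin{lemma}\label{lem:overlap}
If $B\ne C$ are $\gamma$-good, then $|B\cap C|\le4\gamma\min(|B|,|C|)$.
\end{lemma}

\section{List Size}\label{sec:size}

\subsection{Theoretical Guarantee}

We begin with the ambiguity that no method can avoid. In a square grid where nodes are similar along rows and along columns, the rows and the columns are equally good clusterings. Disjoint grids give independent choices.

\begin{lemma}\label{lem:lower}
For $t\ge1$ and $k\ge2t$ there is a binary $A$ with $|\List(A,k,t/k)|\ge2^{\lfloor t\rfloor}$.
\end{lemma}

Our main theorem says that this example is extremal.

\begin{theorem}\label{thm:exact}
If $\List(A,k,t/k)$ contains $\ell$ distinct clusterings, then
\begin{equation}\label{eq:main}
\log\ell\;\le\;t\left(1+\frac{12\cdot3^{\ell}}{\sqrt k}\right).
\end{equation}
Consequently, for every $t>0$ there is $k_0(t)$ such that
\[
2^{\lfloor t\rfloor}\;\le\;L(k,t/k)\;\le\;2^t\qquad\text{for all }k\ge k_0(t).
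\]
For integer $t$ and $k\ge k_0(t)$ we thus have $L(k,t/k)=2^t$.
\end{theorem}

\noindent{\bf Remark 1:} For integer $t$ and large $k$, exactly $t$ bits of side information are needed in the worst case to identify the true clustering. Alternatively, $2^t-1$ questions of the form ``are $u$ and $v$ in the same cluster?'' suffice, since each can be chosen to eliminate a member of the list. Neither number depends on $n$ or $k$.

\medskip
\noindent{\bf Remark 2:} Our $k_0(t)$ is doubly exponential in integer $t$. Theorem~\ref{thm:algo} below covers all $k$, at the price of a polylogarithmic factor in the exponent. For non-integer $t>1$ we determine the list size only to within a factor of two.

\medskip
The base $2$ in Theorem~\ref{thm:exact} comes from the following inequality, which does not involve affinities. Let $(V_a)_{a\in I}$ be a finite family of non-empty subsets of $\V$, with repetitions allowed. An \emph{exact cover} is a set $X\subseteq I$ such that $(V_a)_{a\in X}$ partitions $\V$.

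\begin{lemma}\label{lem:entropy}
Let $X$ be a random exact cover, with any distribution, and let $p_a=\Pr[a\in X]$. Its entropy in bits satisfies
\[
H(X)\;\le\;\sum_{a\ne b}\sqrt{p_ap_b}\;\frac{|V_a\cap V_b|^2}{|V_a|\,|V_b|},
\]
where the sum is over ordered pairs.
\end{lemma}

Equality holds for a fair choice between the rows and the columns of a grid. To prove Theorem~\ref{thm:exact}, we merge the clusters that belong to the same members of the list, and show that for the merged sets the right-hand side is at most $(1+o(1))\gamma k$.

\subsection{Comparison to Constant Noise}

Some assumption that $k$ is large compared to $t$ is necessary in Theorem~\ref{thm:exact}. At a fixed noise level, the list can be much longer than $2^{\gamma k}$.

\begin{lemma}\label{lem:constant}
For every fixed $\gamma>0$, we have $\log L(k,\gamma)=\Omega(k\log k)$ as $k\to\infty$.
\end{lemma}

A bound on $\log L(k,\gamma)$ that depends only on $t$ must therefore be at least of order $t\log t$.

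\section{List Decoding Algorithm}\label{sec:algo}

Fix a constant $\gamma_0<1/2$, on which implied constants may depend. In this section we assume $\gamma\le\gamma_0$ and $t=\gamma k\ge2$. (For smaller $t$, use $k'=\max(k,5)$ and $\gamma'=\max(\gamma,2/k')$, and filter the output.) Running times count arithmetic operations. Let
\[
d=\frac{\log k}{\log(1/\gamma)},\qquad \lambda=8t,\qquad h=\frac1{8\gamma},\qquad\kappa=2\lambda^2k.
\]
Note that $1\le d\le1+\log t$, and that $d\le1/c$ when $\gamma\le k^{-c}$.

\subsection{Sampling Method}

Good sets that occupy a $1/\kappa$ fraction of the remaining nodes can be found by sampling and voting, as in \cite{AGSS,BBBCT}. We also need to know that the average node lies in a number of them that is bounded in terms of $t$ alone.

\begin{lemma}\label{lem:sample}
There is an explicit $R=t^{O(d)}$ such that the following hold for every real $m>0$ and every $U\subseteq\V$ with $|U|\le\kappa m$.
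\begin{itemize}
\item[(a)] The good subsets of $U$ of size at least $m$ can be listed in time $t^{O(d)}(nk)^{O(1)}$. Only such sets are listed, and with probability at least $1-\frac1{2n}$ none is missed.
\item[(b)] At most $R|U|/m$ good subsets of $U$ have size in $[m,2m)$.
\end{itemize}
\end{lemma}

\subsection{Sweep Method}

It remains to assemble good sets into partitions. A good set outside the true clustering meets many true clusters. Hence a correct guess of a small random fraction of the true clusters eliminates almost all false candidates, and the remaining true clusters can be recognized by having few conflicts. We sweep from large sizes to small ones, so that small sets are sought only after the much larger clusters have been removed.

Let $N=\lceil2\kappa R\rceil$. In one {\bf trial}, every subset of $\V$ is \emph{marked} independently with probability $1/N$. The coin of a set is tossed when the set is first seen. Start with $U=\V$, and for $m=n,n-1,\ldots,1$ do the following.
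\begin{enumerate}
\item If $|U|>km$, abandon the trial.
\item List the family $\B$ of good subsets of $U$ of size at least $m/\lambda^2$.
\item Accept all marked members of $\B$, and delete their nodes from $U$.
\item Let $\B'$ consist of the members of $\B$ that are still contained in $U$ and have size at least $m/\lambda$. Accept every member of $\B'$ of size exactly $m$ that meets fewer than $h$ other members of $\B'$. Delete the nodes of these sets from $U$.
\end{enumerate}
The trial returns the accepted sets if they form a partition of $\V$ into at most $k$ clusters. The algorithm collects the results of independent trials.

\begin{theorem}\label{thm:algo}
For $\gamma\le\gamma_0$ and $t=\gamma k\ge2$,
\[
\log L(k,\gamma)=O(t\,d^2\log^2t)=O(t\log^4t).
\]
Moreover, with probability at least $1-2^{-n}$, repeated trials output exactly $\List(A,k,\gamma)$ in time $2^{O(td^2\log^2t)}(nk)^{O(1)}$.
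\end{theorem}

\noindent{\bf Remark 3:} We may assume $k\le n$, so the running time is polynomial in $n$ whenever $t=O(\log n/(\log\log n)^4)$. If the true clustering is the only member of the list, the algorithm recovers it exactly, whether or not it minimizes the total disagreement.

\section{Computational Limits}\label{sec:hard}

Lemma~\ref{lem:lower} shows that writing down the list can take time exponential in $t$. Deciding whether the list is empty is already this hard. We use ETH in its randomized form: for some $c>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

\begin{theorem}\label{thm:hard}
Consider the problem of distinguishing, given a binary $A$ and parameters $k$ and $\gamma<1/13$, between the following cases:
\begin{itemize}
\item[(i)] $\List(A,k,\gamma)$ is not empty;
\item[(ii)] every clustering, with any number of clusters, has $D_{\max}\ge1/13$.
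\end{itemize}
Under ETH there is $c>0$ such that no algorithm solves it in time $2^{ct}(nk)^{O(1)}$, even when restricted to $\gamma\le k^{-1+\varepsilon}$ for a fixed $\varepsilon>0$. Also, for any $f(n)=\omega(\log n)$, no polynomial time algorithm solves it on the instances with $\gamma\le f(n)/k$.
\end{theorem}

The exponent in Theorem~\ref{thm:algo} is thus optimal up to the factor $d^2\log^2t$. We do not know whether this factor can be removed when $\gamma\le k^{-\Omega(1)}$.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:overlap}}

We may assume $\gamma<1/4$ and $|B|\le|C|$. Since $B\neq C$, there is a node $u\in C\setminus B$, and
\[
|B\cap C|=\sum_{v\in B\cap C}A_{uv}+\sum_{v\in B\cap C}(1-A_{uv})\le\gamma|B|+\gamma|C|\le2\gamma|C|.
\]
Using this and the symmetry of $A$,
\[
(1-\gamma)|C|\,|B\cap C|\le\sum_{v\in B}A(v,C)=\sum_{v\in C}A(v,B)\le|B\cap C|\,|B|+\gamma|B||C|\le3\gamma|B||C|.
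\]
Hence $|B\cap C|\le\frac{3\gamma}{1-\gamma}|B|\le4\gamma|B|$. \qed

\section{Proof of Lemma~\ref{lem:lower}}

Let $q=\lfloor k/t\rfloor\ge2$. On the node set $[q]^3$, give $(x,y,z)$ and $(x',y',z')$ affinity one in two cases: if $(x,y)=(x',y')$, or if exactly one of $x=x'$ and $y=y'$ holds and $z\ne z'$. All other affinities are zero.

A row $\{x=i\}$ has $q^2$ nodes. Each member has affinity zero to exactly $q-1$ of them, and each non-member has affinity one to exactly $q-1$ of them. The same holds for a column $\{y=j\}$. Since
\[
\frac{q-1}{q^2}<\frac1{q+1}<\frac tk,
\]
rows and columns are good. Take $\lfloor t\rfloor$ disjoint copies with zero affinity between them, and choose rows or columns in each. This gives $2^{\lfloor t\rfloor}$ clusterings, each with $\lfloor t\rfloor q\le k$ clusters. \qed

\section{Proof of Lemma~\ref{lem:entropy}}

We take a distribution that maximizes the difference of the two sides, and show that it remains a maximizer after conditioning on any one of its sets. This requires a scalar inequality.

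\subsection{A Scalar Inequality}

Let $g(x)=1-x+x\log x$. We claim that positive numbers $x_1,\ldots,x_r$ with sum one satisfy
\begin{equation}\label{eq:scalar}
\sum_i\sqrt{x_i}\,g(x_i)\ge0.
\end{equation}
Since $g(\frac12)=g(1)=0$, we can write $g(x)=(\frac12-x)(1-x)\phi(x)$, where $\phi$ is the second divided difference
\[
\phi(x)=\int_0^1\!\!\int_0^{1-\alpha}g''\!\left(\alpha x+\tfrac\beta2+1-\alpha-\beta\right)d\beta\,d\alpha.
\]
The function $g''(x)=1/(x\ln2)$ is positive and decreasing, hence so is $\phi$. In particular, $g$ is non-negative and decreasing on $(0,\frac12]$. This proves \eqref{eq:scalar} when all $x_i\le\frac12$, and the case $r=1$ is trivial.

Otherwise, say $x=x_1\in(\frac12,1)$, and let $y=1-x$. Then $\sum_{i\ge2}\sqrt{x_i}\,g(x_i)\ge g(y)\sum_{i\ge2}\sqrt{x_i}\ge\sqrt y\,g(y)$, and
\[
\sqrt y\,g(y)+\sqrt x\,g(x)=\left(x-\tfrac12\right)\sqrt{xy}\,\left(\sqrt x\,\phi(y)-\sqrt y\,\phi(x)\right)\ge0.
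\]

\subsection{Optimality Conditions}

Let $e_{ab}=|V_a\cap V_b|^2/(|V_a||V_b|)$ and $\Psi(p)=\sum_{a\ne b}e_{ab}\sqrt{p_ap_b}$. Write $a\sim b$ if $a\ne b$ and $V_a\cap V_b\ne\emptyset$. For a distribution $\pi$ on exact covers with marginals $p$, let $F(\pi)=H(\pi)-\Psi(p)$. This is a continuous function on a simplex. Let $\pi$ be a maximizer whose support is as small as possible. Point masses have $F=0$, so it suffices to show that $\pi$ is a point mass.

Discard all indices with $p_a=0$, and define
\[
\psi_b=\frac{\partial\Psi}{\partial p_b}=\sum_{a\sim b}e_{ab}\sqrt{p_a/p_b},\qquad\text{so that}\qquad\sum_bp_b\psi_b=\Psi(p).
\]
The function $F$ is smooth in the relative interior of the face containing $\pi$. By first order optimality, $\log\frac1{\pi(X)}-\sum_{b\in X}\psi_b$ is constant on the support of $\pi$. Averaging over $\pi$ identifies the constant:
\begin{equation}\label{eq:lagrange}
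\log\frac1{\pi(X)}=F(\pi)+\sum_{b\in X}\psi_b\qquad\text{whenever }\pi(X)>0.
\end{equation}

\subsection{Conditioning}

Let $\pi^c$ be $\pi$ conditioned on $c\in X$, let $p^c$ be its marginals, and let $\Delta_c=F(\pi^c)-F(\pi)\le0$. By \eqref{eq:lagrange}, $H(\pi^c)=\log p_c+F(\pi)+\sum_bp^c_b\psi_b$. Therefore
\[
\Delta_c-\log p_c=\sum_bp_b^c\psi_b-\Psi(p^c)=\sum_{\{a,b\}}e_{ab}\sqrt{p_ap_b}\left(\sqrt{\frac{p^c_a}{p_a}}-\sqrt{\frac{p_b^c}{p_b}}\right)^2,
\]
where the last sum is over unordered pairs. If $a\sim c$ then $p_a^c=0$. Keep only the pairs containing such an $a$. A pair containing two of them contributes zero, so double counting it is harmless, and
\begin{equation}\label{eq:delta}
\Delta_c\ge\log p_c+\sum_{a\sim c}\;\sum_{b\sim a}e_{ab}\sqrt{p_a/p_b}\;p_b^c.
\end{equation}
Let $w_c=|V_c|\sqrt{p_c}$. Multiply \eqref{eq:delta} by $w_cp_c$ and sum over $c$. Since $p_cp_b^c=\Pr[b,c\in X]$, we obtain
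\[
\sum_cw_cp_c\Delta_c\ge\sum_cw_cp_c\log p_c+\sum_a\frac{\sqrt{p_a}}{|V_a|}\;\E\Bigg[\sum_{\substack{c\in X\\c\sim a}}w_c\sum_{\substack{b\in X\\b\sim a}}\frac{|V_a\cap V_b|^2}{w_b}\Bigg].
\]
When $a\notin X$, the sets $V_a\cap V_b$ in the bracket partition $V_a$, and the bracket is at least $|V_a|^2$ by Cauchy--Schwarz. The term indexed by $a$ is thus at least $w_a(1-p_a)$. It follows that
\[
\sum_cw_cp_c\Delta_c\ge\sum_aw_a\,g(p_a)=\sum_{u\in\V}\;\sum_{a:\,u\in V_a}\sqrt{p_a}\,g(p_a)\ge0.
\]
The last step is \eqref{eq:scalar}, which applies because $\sum_{a:\,u\in V_a}p_a=1$ for each $u$.

Hence every $\Delta_c$ is zero, and every $\pi^c$ is a maximizer. By minimality of the support, $p_c=1$ for all remaining $c$. So $\pi$ is a point mass. \qed

\section{Proof of Theorem~\ref{thm:exact}}

We apply Lemma~\ref{lem:entropy} to unions of clusters. Clusters that are large compared to these unions contribute little, by Lemma~\ref{lem:overlap}. The contribution of the small clusters is paid for by the noise.

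\subsection{Notation}

Let $\C_1,\ldots,\C_\ell$ be distinct members of $\List(A,k,\gamma)$, where $\gamma=t/k$. The \emph{type} of a cluster $C$ occurring in any of them is $\{i:C\in\C_i\}$. For each occurring type $a$, let $k_a$ be the number of clusters of that type. These clusters are disjoint, and we let $V_a$ be their union.

The set $X_i=\{a:i\in a\}$ is an exact cover, and it determines $\C_i$. Choose $i$ uniformly from $[\ell]$, and let $p_a=\Pr[a\in X_i]$ and $x_{ab}=|V_a\cap V_b|/|V_a|$. Lemma~\ref{lem:entropy} and the bound $|\C_i|\le k$ give
\begin{equation}\label{eq:types}
\log\ell\le\sum_{a\ne b}\sqrt{p_ap_b}\;x_{ab}x_{ba},\qquad\qquad\sum_ap_ak_a\le k.
\end{equation}
If distinct types share an index, then $V_a\cap V_b=\emptyset$. So at most $3^\ell$ terms of the first sum are non-zero.

Let $\delta=k^{-1/2}$. Call a cluster $B$ \emph{small for $a$} if $|B|\le\delta|V_a|$, and \emph{large for $a$} otherwise. For $b\ne a$ write $x_{ab}=y_{ab}+z_{ab}$. Here $y_{ab}$ and $z_{ab}$ are the fractions of $V_a$ covered by the clusters of type $b$ that are small and large for $a$, respectively.

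\subsection{Large Clusters}

Suppose that exactly $m\ge1$ clusters of type $b\ne a$ are large for $a$. By Lemma~\ref{lem:overlap}, each of them covers at most a $4\gamma$ fraction of every cluster of type $a$, so $z_{ab}\le4\gamma m$. Also $|V_b|\ge m\delta|V_a|$, so $x_{ba}\le|V_a|/|V_b|\le1/(m\delta)$. Thus $z_{ab}x_{ba}\le4\gamma/\delta$, which also holds when $m=0$. Applying this in both orders,
\begin{equation}\label{eq:large}
x_{ab}x_{ba}=y_{ab}y_{ba}+z_{ab}x_{ba}+y_{ab}z_{ba}\le y_{ab}y_{ba}+8\gamma/\delta.
\end{equation}

\subsection{Small Clusters}

Fix a type $a$ and a node $u\in V_a$, and let $C$ be the cluster of type $a$ containing $u$. Let $B_1,\ldots,B_r$ be the clusters of other types that contain $u$ and are small for $a$. Then $r\le\ell-1$. The sets
\[
B_j'=(B_j\cap V_a)\setminus\Big(C\cup\bigcup_{i\ne j}B_i\Big)
\]
are disjoint subsets of $V_a\setminus C$. The latter is a disjoint union of good sets avoiding $u$, so $\sum_jA(u,B_j')\le\gamma|V_a|$. Since $u\in B_j$ and $B_j$ is good, $|B_j'|\le A(u,B_j')+\gamma|B_j|$. By Lemma~\ref{lem:overlap}, $|B_j\cap V_a|\le|B'_j|+4\gamma r|B_j|$. Combining these three bounds,
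\[
\sum_{j=1}^r|B_j\cap V_a|\le\gamma|V_a|\big(1+r(4r+1)\delta\big)\le\gamma'|V_a|,\qquad\text{where }\gamma'=\gamma(1+4\ell^2\delta).
\]
Summing over $u\in V_a$ gives $\sum_B|B\cap V_a|^2\le\gamma'|V_a|^2$, where $B$ ranges over all clusters of other types that are small for $a$. By Cauchy--Schwarz within each type,
\begin{equation}\label{eq:small}
\sum_{b:\,b\ne a}\frac{y_{ab}^2}{k_b}\le\gamma'\qquad\text{for every }a.
\end{equation}

\subsection{Combining the Bounds}

By the inequality of arithmetic and geometric means,
\[
\sqrt{p_ap_b}\;y_{ab}y_{ba}\le\frac12\left(p_ak_a\frac{y_{ab}^2}{k_b}+p_bk_b\frac{y_{ba}^2}{k_a}\right).
\]
Together with \eqref{eq:types}, \eqref{eq:large} and \eqref{eq:small}, this yields
\[
\log\ell\le\gamma'\sum_ap_ak_a+\frac{8\cdot3^\ell\gamma}{\delta}\le t\left(1+\frac{4\ell^2+8\cdot3^\ell}{\sqrt k}\right).
\]
Since $\ell^2\le3^\ell$, we get \eqref{eq:main}.

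Now fix $t$ and take $\ell=\lfloor2^t\rfloor+1$. Then $\log\ell>t$, so \eqref{eq:main} fails for all large $k$, and no list has $\ell$ distinct members. The lower bound is Lemma~\ref{lem:lower} for $t\ge1$, and is trivial for $t<1$. \qed

\section{Proof of Lemma~\ref{lem:constant}}

We use a triangle-free system of lines, in the manner of Ruzsa and Szemer\'edi \cite{RS}. Fix an integer $q\ge\max(3,1/\gamma)$, and let $P>q$ be a prime. The \emph{points} are the $k=qP^2$ elements of $[q]\times\mathbb F_P^2$. The \emph{lines} are the $P^3$ sets
\[
\big\{\big(j,\;y+j\,(z,z^2)\big):j\in[q]\big\},\qquad y\in\mathbb F_P^2,\ z\in\mathbb F_P.
\]
Each point is on $P$ lines, one for each slope $z$.

A point outside a line is collinear with at most one point of that line. Indeed, three pairwise collinear points have distinct first coordinates. Going around the triangle gives $\sum_{i=1}^3c_i(1,z_i,z_i^2)=0$, where the $z_i$ are the slopes of the sides and the $c_i\ne0$ are the differences of first coordinates. Up to three distinct vectors of the form $(1,z,z^2)$ are linearly independent. Hence $z_1=z_2=z_3$, and the three sides are the same line.

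The nodes are the pairs $(v,x)$ with $v$ a point and $x\in[q]$. Give $(v,x)$ and $(v',x')$ affinity one if $v=v'$, or if $x=x'$ and $v,v'$ are collinear, and affinity zero otherwise. The sets $\{v\}\times[q]$, and the sets $\Lambda\times\{x\}$ with $\Lambda$ a line, are cliques of size $q$ in which every outside node has at most one neighbor. They are therefore good.

Start from the clustering into the sets $\{v\}\times[q]$. Given a family of disjoint lines, replace the $q$ clusters over each line $\Lambda$ by the $q$ sets $\Lambda\times\{x\}$. Different families give different members of $\List(A,k,\gamma)$. Choose $r=\lfloor P^2/(2q)\rfloor$ disjoint lines one at a time. A line meets at most $qP$ lines, so there are at least $P^3/2$ choices at each step. The list thus has at least $(P^3/2)^r/r!\ge(qP)^r$ members, and $r\log(qP)=\Omega(k\log k)$. Other values of $k$ follow from Bertrand's postulate and the monotonicity of $L(k,\gamma)$ in $k$. \qed

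\section{Proof of Lemma~\ref{lem:sample}}

Define
\[
\theta=2\sqrt{\gamma(1-\gamma)},\quad\beta=\tfrac12-\gamma,\quad s=\left\lceil\frac{\log(10\kappa/\beta)}{\log(1/\theta)}\right\rceil,\quad\tau=\gamma\kappa,\quad R=2(30s\tau)^s.
\]
For $\gamma\le\gamma_0$ we have $\log(1/\theta)=\Omega(\log(1/\gamma))$. Also $\kappa=k^{O(1)}$ and $\tau=128t^3$. Hence $s=O(d)$ and $R=t^{O(d)}$. Since $k^d=t^d\gamma^{-d}=t^dk$, we have $\kappa^s=t^{O(d)}k^{O(1)}$.

We \emph{decode} a tuple $(u_1,\ldots,u_s)\in U^s$ by forming
\[
S=\Big\{v\in U:\sum_iA_{vu_i}\ge s/2\Big\}\qquad\text{and returning}\qquad\{v\in\V:A(v,S)>|S|/2\}.
\]
Let $C\subseteq U$ be good with $|C|\ge m$, and let the tuple be uniform in $C^s$. For each $v\in U$, the variables $Z_i=|A_{vu_i}-\mathbf1[v\in C]|$ are independent, lie in $[0,1]$ and have mean at most $\gamma$. With $\zeta=(1-\gamma)/\gamma$, Markov's inequality for $\zeta^{\sum_iZ_i}$ gives
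\[
\Pr[v\in S\triangle C]\le\Pr\Big[\sum_iZ_i\ge s/2\Big]\le\zeta^{-s/2}(1-\gamma+\gamma\zeta)^s=\theta^s.
\]
So $\E|S\triangle C|\le\theta^s\kappa m\le\beta|C|/10$, and $|S\triangle C|\le\beta|C|$ with probability at least $0.9$. In that event, $A(v,S)-|S|/2$ differs from $A(v,C)-|C|/2$ by at most $\beta|C|/2$. The latter quantity is at least $\beta|C|$ for $v\in C$ and at most $-\beta|C|$ for $v\notin C$. The tuple then decodes to $C$.

\medskip
\noindent{\bf Part (a).} A uniform tuple in $U^s$ decodes to $C$ with probability at least $0.9(m/|U|)^s\ge0.9\kappa^{-s}$. Decode $\lceil4n\kappa^s\rceil$ independent tuples, and keep the results that are good subsets of $U$ of size at least $m$. The claim follows from a union bound over at most $2^n$ sets.

\medskip
\noindent{\bf Part (b).} The same probability bound shows that there are at most $2(|U|/m)^s\le2\kappa^{s-1}|U|/m$ such sets. If $\gamma s>1/10$, then $\kappa<10s\tau$ and we are done.

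Suppose that $\gamma s\le1/10$. Call $u$ and $v$ \emph{close} if $A_{uv}\ge1/2$. Call a tuple a \emph{star} if $u_1$ is close to at most $30\tau m$ nodes of $U$, and these include $u_2,\ldots,u_s$. There are at most $|U|(30\tau m)^{s-1}$ stars in $U^s$.

Let $C\subseteq U$ be good with $m\le|C|<2m$, and take a uniform tuple in $C^s$. A node outside $C$ is close to $u_1$ with probability at most $2\gamma$. The expected number of nodes of $U$ close to $u_1$ is thus at most $2m+2\gamma|U|\le3\tau m$. Each $u_i$ with $i\ge2$ fails to be close to $u_1$ with probability at most $2\gamma$. So the tuple is a star that decodes to $C$ with probability at least $0.9-0.1-2\gamma s\ge0.6$. Each such $C$ therefore accounts for at least $0.6m^s$ stars, and different sets account for different stars. Their number is at most $2(30\tau)^{s-1}|U|/m\le R|U|/m$. \qed

\section{Proof of Theorem~\ref{thm:algo}}

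Fix $\C\in\List(A,k,\gamma)$. We first give conditions on the marks under which a trial returns $\C$, and then bound their probability. Step~1 ensures that $|U|\le\kappa m/\lambda^2$, so Lemma~\ref{lem:sample}(a) applies in Step~2. Until the last subsection, assume that Step~2 misses no set.

\subsection{Notation}

Every good set $B\notin\C$ has the following property:
\begin{equation}\label{eq:spread}
B\text{ meets at least $h$ clusters of $\C$ of size at least }|B|/\lambda.
\end{equation}
Indeed, by Lemma~\ref{lem:overlap} the clusters smaller than $|B|/\lambda$ together cover at most $4\gamma k|B|/\lambda=|B|/2$ nodes of $B$, and every other cluster covers at most $4\gamma|B|$.

Let $U_m$ be the union of the clusters of $\C$ of size at most $m$, so that $|U_m|\le km$. A \emph{rival} is a good set $B\notin\C$ with $B\subseteq U_{\lambda^2|B|}$. Rivals of size in $[2^j,2^{j+1})$ lie in $W_j=U_{2^{j+1}\lambda^2}$, and $|W_j|\le\kappa2^j$. By Lemma~\ref{lem:sample}(b), the number of rivals is at most
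\[
R\sum_{j\ge0}\frac{|W_j|}{2^j}=R\sum_{C\in\C}|C|\sum_{j\ge0:\ 2^{j+1}\lambda^2\ge|C|}2^{-j}\le4\lambda^2kR\le N.
\]
A rival $B$ is \emph{hit} if it meets a marked cluster of $\C$ of size at least $|B|/\lambda$.

\subsection{Sufficient Conditions for Success}

We claim that the trial returns $\C$ if
\begin{itemize}
\item[(a)] no rival is marked, and
\item[(b)] fewer than $h$ rivals are not hit.
\end{itemize}
We show by induction that at the start of round $m$, all accepted sets belong to $\C$ and all clusters of $\C$ larger than $m$ have been accepted. This holds for $m=n$.

Under the induction hypothesis, $U$ is a union of clusters of $\C$ and $U\subseteq U_m$. So Step~1 does not abandon the trial. Each $B\in\B\setminus\C$ has $m\le\lambda^2|B|$ and is therefore a rival. By (a), Step~3 accepts only clusters of $\C$. After that step, $U$ is disjoint from all marked clusters of $\C$ of size at least $m/\lambda^2$. Hence no member of $\B'\setminus\C$ is hit, and $|\B'\setminus\C|<h$ by (b). It follows that Step~4 accepts every remaining cluster of $\C$ of size $m$.

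Conversely, let $B\in\B'\setminus\C$ have size $m$. The clusters given by \eqref{eq:spread} meet $U$, so they are contained in $U$ and belong to $\B'$. Thus $B$ is not accepted. This completes the induction, and after round $1$ the accepted sets are exactly the clusters of $\C$.

\subsection{Probability of Success}

Condition (a) has probability at least $(1-1/N)^N\ge1/4$. Condition (b) depends only on the set $M\subseteq\C$ of marked clusters, so it is independent of (a). Let
\[
\rho=\min\left\{1,\;h^{-1}\ln(4N/h)\right\}.
\]
Since $N\ge h$, we have $\rho\ge1/N$.

Suppose for a moment that each cluster of $\C$ were marked with probability $\rho$. By \eqref{eq:spread}, the expected number of rivals that are not hit would be at most $N(1-\rho)^h\le h/4$. By Markov's inequality, both (b) and $|M|\le4\rho k$ would hold with probability at least $1/2$. Lowering the marking probability from $\rho$ to $1/N$ multiplies the probability of each such $M$ by at least $(\rho N)^{-|M|}$. Hence the trial returns $\C$ with probability at least
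\[
\sigma=\tfrac18(\rho N)^{-4\rho k}.
\]
We have $\rho k\le8t\ln(32\gamma N)$ and $\rho N\le8\gamma N\ln(32\gamma N)$. Moreover, $\gamma N=O(t^3R)=t^{O(d)}$. Therefore $\log(1/\sigma)=O(td^2\log^2t)$.

\subsection{List Size and Running Time}

A trial returns at most one clustering, and each member of the list is returned with probability at least $\sigma$. Hence $L(k,\gamma)\le1/\sigma$.

Now implement Step~2 by Lemma~\ref{lem:sample}(a), with coins independent of the marks. Given the marks, all calls in a trial are complete with probability at least $1/2$. So each member of the list is returned with probability at least $\sigma/2$, and nothing outside the list is ever returned. There are at most $n^n$ clusterings, so $\lceil4n^2/\sigma\rceil$ trials find the whole list except with probability $n^ne^{-2n^2}\le2^{-n}$. Each trial takes time $t^{O(d)}(nk)^{O(1)}$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

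An instance of monotone 1-in-3 SAT consists of $\nu$ variables and a family of three-element sets of variables, called clauses. It is satisfiable if some assignment makes exactly one variable true in each clause. Under ETH there is $c_0>0$ such that this problem has no $O(2^{c_0\nu})$ time algorithm. This follows from the sparsification lemma \cite{IPZ} and the linear size reduction from 3-SAT \cite{Sch}. We may assume that every variable occurs in a clause.

\subsection{Construction}

Let $q\ge40$ be an integer. The nodes are the pairs $(e,z)$, where $e$ is a clause and $z:e\to[q]$. Thus $q^3\le n\le\nu^3q^3$. For each variable $x$ and each $i\in[q]$, define the \emph{slice}
\[
C_{x,i}=\{(e,z):x\in e,\ z(x)=i\}.
\]
Two nodes have affinity one if they lie in a common slice, and zero otherwise. Set $k=q\nu$ and $\gamma=3/q$, so that $t=3\nu$.

Different slices of the same variable are disjoint. For $y\ne x$, the slices $C_{x,i}$ and $C_{y,j}$ share $q$ nodes for each clause containing both variables. The slice $C_{x,i}$ has $q^2$ nodes for each clause containing $x$. So any slice covers at most a $1/q$ fraction of any other. Since each node lies in three slices, all slices are $\gamma$-good.

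If the instance is satisfiable, the slices of the true variables partition the nodes into at most $k$ clusters, and (i) holds.

Conversely, suppose that some $\C$ has $D_{\max}(A,\C)<1/13$. Choose $\gamma'<1/13$ such that the slices and the clusters of $\C$ are all $\gamma'$-good. Let $B\in\C$ and $u\in B$. The three slices through $u$ cover at least $(1-\gamma')|B|$ nodes of $B$. One of them thus covers at least $(1-\gamma')|B|/3>4\gamma'|B|$ nodes, and it equals $B$ by Lemma~\ref{lem:overlap}. So $\C$ consists of slices. Declare $x$ true if one of its slices is in $\C$. Each clause contains a true variable, because its nodes are covered. It cannot contain two, because their slices would intersect. Hence the instance is satisfiable. In other words, unsatisfiable instances give (ii).

\subsection{Choice of Parameters}

Take $q=40\lceil(3\nu)^{1/\varepsilon}\rceil$. Then $t\le k^\varepsilon$, and $n$ and $k$ are polynomial in $\nu$. An algorithm with running time $2^{ct}(nk)^{O(1)}$ and $c=c_0/4$ would contradict ETH.

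For the last claim, take $q=\max(40,\lceil2^{\eta\nu}\rceil)$ for a constant $\eta>0$. Then $\log n\ge3\eta\nu=\eta t$, so $t\le f(n)$ for all large $\nu$. A polynomial time algorithm would solve monotone 1-in-3 SAT in time $2^{O(\eta\nu)}$, with an implied constant independent of $\eta$. For small $\eta$ this again contradicts ETH. \qed

\end{document}
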